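# The Price of Nesting in Multi-Layer Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-layer hierarchical federated learning (FL) relies on nested aggregation: the clusters are fixed, and each aggregation period divides the next. We determine how much can be gained by allowing any time-varying averaging protocol with the same communication cost. For the drift term in the convergence bound of Azimi-Abarghouyi and Fischione, we prove a square-root law. On every network with $M$ devices and priced links, a protocol that spends $B$ per step has drift at least $S^2/(2MB)-1/2$, where $S$ sums the square roots of the prices in a minimum spanning tree. As $B\to0$, a nested protocol meets this bound up to the factor $1/(2\ln^2 2)\approx1.0407$, and this factor is exactly the worst-case price of nesting. With a fixed number $N$ of layers, the price is $\Theta(M^{1/N})$. For the actual worst-case error of the global model, the answer changes: to match an arbitrary protocol, nested aggregation needs $\Theta(\log M)$ times its budget on the worst networks.

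**Index Terms**—Federated learning, hierarchical systems, gossip, lower bounds, minimum spanning trees

## I. Introduction

In FL, devices take stochastic gradient steps and occasionally average their models [1]. Hierarchical FL averages small clusters often and large clusters rarely [2], [3]. The QMLHFL framework of Azimi-Abarghouyi and Fischione [4] allows any number of layers. Its authors bound its post-convergence error and tune its iteration counts under a deadline. They also argue that it offers a useful middle ground between centralized and decentralized FL.

That tuning searches only among nested schedules on a given tree. A system could instead gossip, use overlapping clusters, stagger its periods, or change its tree at every step. We call the loss from excluding these options the *price of nesting*, and we determine it.

### A. Why the Price of Nesting Matters

- **Limits of Schedule Design:** A lower bound over all averaging protocols shows how far any redesign of the aggregation can improve the guarantee of [4].
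- **Choice of Architecture:** Selecting the hierarchy, and choosing between server aggregation and peer mixing, are listed as open directions in [5].
- **Value of Depth:** The advantage of many layers is shown experimentally in [4]. Its largest possible size is not determined there.

### B. Related Works

Convergence under time-varying averaging is analyzed in [6]. The budgeted designs in [7], [8] optimize spectral-gap bounds over families of random mixing matrices, and [9] compares four two-tier topologies. For a fixed matrix, [10], [11] describe the effect of topology more finely than the spectral gap does. The closest formulation is that of Xiao, Boyd and Kim [12], who minimize the steady-state mean-square deviation over a single time-invariant matrix. Hierarchical averaging for one-shot consensus is studied in [13], and optimal run-times under bandwidth constraints in [14]. To our knowledge, no earlier work determines the best deviation over all time-varying protocols at a given cost, or the loss caused by nesting.

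We borrow several ideas. Power-of-two rounding and its constant $1/(\sqrt2\ln2)$ are due to Roundy [15]. Square-root rules for refreshing separate items are classical in broadcast scheduling [16]. The support bound (3) appears for gossip in [17]. Asymmetric quadratics were used for local SGD lower bounds in [18], and diamond graphs for online Steiner trees in [19].

### C. Contributions

*Square-Root Law:* We prove a closed-form lower bound for every averaging protocol on every network. The proof tracks the spanning tree formed by the most recently used links.

*Exact Price of Nesting:* A nested protocol is asymptotically within a factor $1/(2\ln^22)$ of this bound. We construct networks on which non-nested protocols gain the whole factor.

*Price of Depth:* For fixed $N$, restricting to $N$ layers loses a factor $\Theta(M^{1/N})$. A bounded loss on all networks requires, and is achieved with, $\Theta(\log M)$ layers.

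*Actual Learning Error:* Nested aggregation is optimal up to a constant for the models held by the devices. For the global model, we construct a rotating protocol that gains a factor $\Omega(\log M)$, and we show that a factor $O(\log M)$ in budget always closes the gap.

## II. System Model

### A. Network Setup

There are $M\ge2$ devices, joined by a connected graph whose links have nonnegative prices. The cost $c(\pi)$ of a partition $\pi$ of the devices is the least total price of a link set that connects every two devices in the same block. The cost of the one-block partition is $c_{\rm all}$.

We write $|\pi|$ for the number of blocks and $\pi[i]$ for the block of device $i$. The finest common coarsening of two partitions is $\pi\vee\pi'$. Coarser partitions cost at least as much, and $c(\pi\vee\pi')\le c(\pi)+c(\pi')$.

### B. Learning Problem

A *protocol* $\mathcal W=(W_t)_{t\ge0}$ is any sequence of doubly stochastic matrices. From a common initial model, the devices run

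$$\mathbf w_{t+1}^i=\sum_j W_t(i,j)\,(\mathbf w_t^j-\mu\mathbf g_t^j).\tag{1}$$

We adopt the assumptions of [4] in the form used in its proof.

**Assumption 1 (Smoothness):** The loss $F$ is bounded below, and $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (Gradient Noise):** Given the past, the vectors $\mathbf g_t^i$ are independent, with means $\nabla F(\mathbf w_t^i)$ and variances at most $\sigma^2$, where $\sigma>0$.

Let $\pi(W)$ be the partition into connected components of the nonzero pattern of $W$. The cost of a protocol is

$$B(\mathcal W)=\limsup_{T\to\infty}\frac1T\sum_{t<T}c(\pi(W_t)).\tag{2}$$

For $s<t$, put $\Phi_{s,t}=W_{t-1}\cdots W_s$ and $\pi_{s,t}=\pi(W_s)\vee\dots\vee\pi(W_{t-1})$. Row $i$ of $\Phi_{s,t}$ is a probability vector supported on $\pi_{s,t}[i]$. Hence

$$\|\Phi_{s,t}(i,\cdot)\|^2\ge\frac1{|\pi_{s,t}[i]|},\qquad \|\Phi_{s,t}\|_F^2\ge|\pi_{s,t}|.\tag{3}$$

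The *drift* of the protocol is

$$D(\mathcal W)=\limsup_{T\to\infty}\frac1{TM}\sum_{t<T}\sum_{s<t}\bigl(\|\Phi_{s,t}\|_F^2-1\bigr).\tag{4}$$

If $F$ is constant and the noise variance equals $\sigma^2$, then $\mu^2\sigma^2D$ is the long-run mean-square distance of a device from the average model $\bar{\mathbf w}_t$.

## III. Spanning-Tree Hierarchical Federated Learning

### A. Nested Protocols

An $N$-layer *nested protocol* has successively coarser partitions $\pi_0,\dots,\pi_N$, running from singletons to one block. It has $C_n=|\pi_n|$ clusters at layer $n$ and periods $P_n=\tau_1\cdots\tau_n$, where the $\tau_n$ are positive integers and $P_0=1$. The matrix $W_t$ averages within the blocks of $\pi_n$, for the largest $n$ such that $P_n$ divides $t+1$. This is QMLHFL without quantization.

A product of such matrices equals its coarsest factor, so (3) holds with equality. Layer $n$ contributes $C_{n-1}-C_n$ to $|\pi_{s,t}|-1$ exactly when $(s,t]$ contains no multiple of $P_n$. This happens for $t\bmod P_n$ values of $s$. Therefore

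$$2MD=\sum_{n=1}^N(C_{n-1}-C_n)(P_n-1).\tag{5}$$

By summation by parts, the post-convergence error in [4, Corollary 1] is

$$\frac{L^2\mu^2\sigma^2}{2}\sum_{n=0}^{N-1}\frac{C_n}{M}(P_{n+1}-P_n)+\frac{L\mu\sigma^2}{M}=L^2\mu^2\sigma^2D+\Bigl(1+\frac{L\mu(P_N-1)}2\Bigr)\frac{L\mu\sigma^2}M.\tag{6}$$

The condition of that corollary implies $L\mu P_N\le1$, so the last bracket lies in $[1,3/2]$. Apart from that bracket, the architecture and the schedule enter (6) only through $D$.

### B. Algorithm

Let $c_1\le\dots\le c_{M-1}$ be the prices in a minimum spanning tree, not all zero. For a budget $B>0$, define

$$S=\sum_j\sqrt{c_j},\qquad \Lambda=\frac{S^2}{MB},\qquad p_j=\frac{S\sqrt{c_j}}B,\qquad \kappa=\frac1{2\ln^22}.\tag{7}$$

The *ideal periods* $p_j$ satisfy $\sum_jp_j=M\Lambda$ and $\sum_jc_j/p_j=B$, with the convention $0/0=0$.

**Algorithm 1** (Construction of the hierarchy)

1. For an offset $\omega\in[0,1)$, round each positive $\sqrt{c_j}$ up to a point $x_j$ of the grid $2^{\omega+\mathbb Z}$. Put $x_j=0$ if $c_j=0$.
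2. Choose $\omega$ to minimize $(\sum_jx_j)(\sum_jc_j/x_j)$. It suffices to try the fractional parts of the numbers $\log_2\sqrt{c_j}$.
3. Rescale the grid and the $x_j$ so that $\sum_jc_j/x_j=B$. Let $b$ be the grid point in $[\sqrt\Lambda,2\sqrt\Lambda)$.
4. Give tree link $j$ the integer period $\tilde p_j=\lceil b\rceil\max\{x_j,b\}/b$.
5. Let $P_1<\dots<P_N$ be the distinct periods. Let $\pi_n$ consist of the components of the tree links with period at most $P_n$.

*Remark 1:* Step 5 applies to any integer periods $\tilde p_j$ that form a chain under divisibility. The resulting protocol has cost at most $\sum_jc_j/\tilde p_j$, and $2MD=\sum_j(\tilde p_j-1)$ by (5).

## IV. Convergence Analysis

Let $D^*(B)$ be the infimum of the drift over all protocols of cost at most $B$. Define $D^{\rm nest}(B)$ in the same way over nested protocols, and $D_N(B)$ over nested protocols with at most $N$ layers.

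**Theorem 1:** *On every network, every protocol of cost at most $B$ satisfies*

$$B\,(2MD+M-1)\ge S^2.\tag{8}$$

*Algorithm 1 has cost at most $B$ and satisfies $2D\le\kappa\Lambda+4\sqrt\Lambda$. Consequently,*

$$\Lambda-1\le2D^*(B)\le2D^{\rm nest}(B)\le\kappa\Lambda+4\sqrt\Lambda.\tag{9}$$

*Proof:* See Appendix A.

*Remark 2:* The proof of (8) is a pathwise linear inequality. It therefore also covers random protocols drawn independently of the gradients, with cost and drift taken in expectation.

*Remark 3:* Suppose that the network also has relay servers without data. Price each pair of devices by its cheapest path. Walking around a tree replaces it by device-to-device links of at most twice its price. Thus (8) holds with $2B$ in place of $B$, and the upper bound is unchanged.

The next theorem shows that the factor $\kappa$ is a real loss.

**Theorem 2:** *With the supremum taken over all networks,*

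$$\sup\ \liminf_{B\to0}\ \frac{D^{\rm nest}(B)}{D^*(B)}=\kappa.$$

*Proof:* See Appendix B.

**Theorem 3:** *On every network, $D_N(B)\le\lceil M^{1/N}\rceil\Lambda$. Conversely, let $K\ge N$ be an integer with $r=\lfloor(M/2)^{1/K}\rfloor\ge2$. There is a network with $M$ devices on which, for every $B$,*

$$2D_N(B)+1\ge\frac r4\Bigl(1-\frac N{K+1}\Bigr)^2\Lambda.\tag{10}$$

*Proof:* See Appendix C.

*Remark 4:* Taking $K=N$ shows that, for fixed $N$, the worst ratio $D_N/D^*$ as $B\to0$ is $\Theta(M^{1/N})$. Two-layer FL can thus lose a factor of order $\sqrt M$, even with freely chosen clusters. Taking $K=2N-1$ shows that a bounded ratio requires $N=\Omega(\log M)$. The upper bound shows that $\lceil\log_2M\rceil$ layers suffice.

Expression (6) is only an upper bound on the learning error, so we now turn to the error itself. Define

$$\mathcal E_1=\sup\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar{\mathbf w}_t)\|^2,\qquad \mathcal E_2=\sup\limsup_{T\to\infty}\frac1{TM}\sum_{t<T}\sum_i\mathbb E\|\nabla F(\mathbf w_t^i)\|^2.$$

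The suprema run over all problems satisfying Assumptions 1 and 2. Assume $L\mu\le1/4$, and let $H$ be the power of two with $1/8<L\mu H\le1/4$. All implied constants below are absolute. The two errors behave differently.

a) For the models held by the devices, nesting loses only a constant factor.

**Corollary 1:** *If $\Lambda\ge2$ and $16L\mu\,p_{M-1}\le1$, then*

$$\inf_{B(\mathcal W)\le B}\mathcal E_2(\mathcal W)=\Theta\Bigl(L^2\mu^2\sigma^2\frac{S^2}{MB}+\frac{L\mu\sigma^2}M\Bigr),$$

*and a nested protocol attains this order.*

*Proof:* See Appendix E.

b) For the global model, the price is logarithmic.

**Theorem 4:** *(i) On every network, if $B(\mathcal W)\le B$ and $B\ge c_{\rm all}/H$, there is a nested protocol $\mathcal W'$ with*

$$B(\mathcal W')\le(3\log_2M+4)B,\qquad \mathcal E_1(\mathcal W')=O(\mathcal E_1(\mathcal W)).$$

*(ii) For infinitely many $M$, there are a network, a learning rate, a budget $B\ge c_{\rm all}/H$ and a protocol $\mathcal W$ of cost at most $B$ such that every nested protocol $\mathcal W'$, of any depth, satisfies*

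$$\max\Bigl\{1,\frac{B(\mathcal W')}B\Bigr\}\cdot\max\Bigl\{1,\frac{\mathcal E_1(\mathcal W')}{\mathcal E_1(\mathcal W)}\Bigr\}=\Omega(\log M).\tag{11}$$

*Proof:* See Appendix F.

*Remark 5:* The hypothesis $B\ge c_{\rm all}/H$ allows one global aggregation every $H$ steps. Up to a constant, the condition $L\mu P_N\le1$ of [4] already requires this.

*Remark 6:* The protocol in (ii) connects a few large groups at every step and changes the route between them each time. Small groups along the current route join at no extra cost. A fixed hierarchy must pay separately for each group size.

## V. Learning Optimization

The deadline problem in [4, Section V] charges latency on a given tree. Let that tree have $C_n$ servers at layer $n$, and let $\theta_n$ be the transmission time from layer $n-1$ to layer $n$. Charge a matrix $W$ the time $\theta_1+\dots+\theta_h$, where $h$ is the lowest layer whose clusters contain the blocks of $\pi(W)$. For QMLHFL with distinct layers, this gives $\sum_n\theta_n/P_n$ per local step, which is the communication time used in [4].

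**Corollary 2:** *Let $\Gamma$ be the greatest convex function on $[0,M-1]$ that lies on or below the points $(M-C_n,\ \theta_1+\dots+\theta_n)$, $0\le n\le N$. Then Theorem 1 holds for the latency cost with $c_j=\Gamma(j)-\Gamma(j-1)$, and Algorithm 1 uses only layers of the given tree. If $\theta_n/(C_{n-1}-C_n)$ is finite and nondecreasing in $n$, then*

$$S=\sum_{n=1}^N\sqrt{\theta_n(C_{n-1}-C_n)}.$$

*Proof:* See Appendix G.

As an example, the six-layer system of [4] has $(C_0,\dots,C_6)=(96,32,16,8,4,2,1)$. Its transmission times are $(1,10,20,30,40,50)$ in units of the first hop. The following values are computed from (5) and (8), and they do not depend on $\tau_1$.

| Protocol | $B(2MD+M-1)$ |
|---|---|
| Every protocol | at least $3632$ |
| $(\tau_2,\dots,\tau_6)=(6,2,2,2,1)$ | about $3699$ |
| $(\tau_2,\dots,\tau_6)=(2,2,2,2,2)$, used in [4] | $4214$ |

On this system, no averaging protocol improves on the second row by as much as 2%.

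## VI. Conclusions

For small budgets, no averaging protocol improves the optimized drift term of multi-layer hierarchical FL by more than the factor $1/(2\ln^22)$, and this factor is sharp. Limiting the depth costs a polynomial factor. For the actual error of the global model, nesting costs a logarithmic factor in budget.

These results concern update (1), with the common-mean gradients of Assumption 2 and without quantization. Heterogeneous data, methods with auxiliary variables, and the joint choice of periods and quantizers are not covered.

## Appendix

We use the standard fact that the $j$-th cheapest link of any forest has price at least $c_j$.

### A. Proof of Theorem 1

**Lower Bound:** We prove a truncated version, which Corollary 1 also needs. Let $h\ge2p_{M-1}$ be an integer or $\infty$, and put

$$Y_t=\sum_{s=\max(0,t-h)}^{t-1}\bigl(\|\Phi_{s,t}\|_F^2-1\bigr).$$

At each step, choose a cheapest link set for $\pi(W_t)$. List all link uses chronologically, breaking ties arbitrarily. Begin the list with a fictitious spanning tree used at time $-1$. A use $u$ has a time $r_u$ and a price $c(u)$.

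Let $\mathcal T_t$ contain each use made before time $t$ whose endpoints are not connected by later-listed uses made before time $t$. This is Kruskal's algorithm run from the newest use to the oldest, so $\mathcal T_t$ is a spanning tree. Its members with $r_u\ge s$ form a spanning forest of the links used during $[s,t)$.

The components of those links are unions of blocks of $\pi_{s,t}$. Hence $|\pi_{s,t}|-1\ge\#\{u\in\mathcal T_t:r_u<s\}$. Summing over $s$ and applying (3) gives

$$Y_t\ge\sum_{u\in\mathcal T_t}\min\{t-1-r_u,\ h\}.$$

A use that leaves the tree never returns. Thus, among the times $0\le t<T$, use $u$ belongs to $\mathcal T_t$ exactly for $t=r_u+1,\dots,r_u+\ell_u$, for some $\ell_u\ge0$. Since $\sum_{a=0}^{\ell-1}(2\min\{a,h\}+1)\ge\ell\min\{\ell,h\}$,

$$\sum_{t<T}(2Y_t+M-1)\ge\sum_u\ell_u\min\{\ell_u,h\}.$$

Let $\lambda=(S/B)^2$. The arithmetic-geometric mean inequality gives $\ell\min\{\ell,h\}+\lambda c\ge\ell\min\{2\sqrt{\lambda c},h\}$. Therefore

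$$\sum_{t<T}(2Y_t+M-1)+\lambda\sum_{u:\,r_u<T}c(u)\ge\sum_{t<T}\sum_{u\in\mathcal T_t}\min\{2\sqrt{\lambda c(u)},h\}\ge T\sum_j2p_j=2TM\Lambda.$$

The second inequality compares each $\mathcal T_t$ with the minimum spanning tree and uses $2\sqrt{\lambda c_j}=2p_j\le h$. The total price of the uses is at most $TB+o(T)$, and $\lambda B=M\Lambda$. Hence

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}2Y_t\ge M\Lambda-(M-1).\tag{12}$$

Taking $h=\infty$ proves (8).

**Upper Bound:** Draw $\omega$ uniformly. For $c_j>0$, the variable $\log_2(x_j/\sqrt{c_j})$ is uniform on $[0,1)$. Thus

$$\mathbb E\sum_jx_j=\frac S{\ln2},\qquad \mathbb E\sum_j\frac{c_j}{x_j}=\frac S{2\ln2}.$$

By the Cauchy–Schwarz inequality, the square root of the product of these two sums has mean at most $\sqrt\kappa S$. The minimum in Step 2 is therefore at most $\kappa S^2$. After rescaling, $\sum_jx_j\le\kappa M\Lambda$.

The periods satisfy $x_j\le\tilde p_j\le(x_j+b)(1+1/b)$. By Remark 1, the cost is at most $B$, and

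$$2D\le\kappa\Lambda(1+1/b)+b\le\kappa\Lambda+4\sqrt\Lambda.\qquad\blacksquare$$

### B. Proof of Theorem 2

The supremum is at most $\kappa$ by (9). We prove the reverse inequality.

**A Bound for Nested Protocols:** For $a\ge1$, write $\pi\langle a\rangle=\pi_n$, where $n$ is the largest index with $P_n\le a$. Layer $n<N$ is the highest active layer in a fraction $1/P_n-1/P_{n+1}$ of the steps, and layer $N$ in a fraction $1/P_N$. Hence

$$B(\mathcal W)=\int_1^\infty\frac{c(\pi\langle a\rangle)}{a^2}\,da.\tag{13}$$

Set $\tilde p_j=P_n$ for $M-C_{n-1}<j\le M-C_n$. Connecting the blocks of $\pi_n$ requires a forest with at least $M-C_n$ links, so $c(\pi_n)\ge c_1+\dots+c_{M-C_n}$. If the cost is at most $B$, then (13) gives $B\ge\sum_jc_j/\tilde p_j$.

Let $X=\sum_j\tilde p_j=2MD+M-1$ and $\gamma=\sqrt{B/X}$. Let $\delta(y)$ be the distance from $y$ to the set $\{\ln(\gamma P_n):1\le n\le N\}$. Then

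$$\sqrt{BX}=\frac12\Bigl(\gamma X+\frac B\gamma\Bigr)\ge\frac12\sum_j\Bigl(\gamma\tilde p_j+\frac{c_j}{\gamma\tilde p_j}\Bigr)\ge\sum_{j:\,c_j>0}\sqrt{c_j}\,\cosh\delta(\ln\sqrt{c_j}).\tag{14}$$

**The Network:** Take a hub of $m=4K^4$ devices joined by free links. Attach $K$ leaves, with price $k^{-2}$ for leaf $k$. Then $S=\ln K+O(1)$.

Distinct periods differ by a factor of at least two. For $0\le\rho\le\frac12\ln2$, the set $\{\delta\le\rho\}$ therefore consists of intervals of length $2\rho$, separated by gaps of length at least $\ln2-2\rho$. An interval of length $\ln2$ either meets at most one of these intervals or contains a whole gap. In both cases it meets the set in measure at most $2\rho$.

It follows that, on every interval of length $\ln2$, the function $\phi=\cosh\min\{\delta,\frac12\ln2\}$ has mean at least

$$\frac2{\ln2}\int_0^{(\ln2)/2}\cosh\rho\,d\rho=\sqrt\kappa.$$

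Since $\phi$ is 1-Lipschitz, (14) shows that every nested protocol of cost at most $B$ satisfies

$$\sqrt{BX}\ge\sum_{k=1}^K\frac{\phi(-\ln k)}k\ge\int_{-\ln K}^0\phi(y)\,dy-O(1)\ge\sqrt\kappa\,S-O(1).\tag{15}$$

**A Non-Nested Protocol:** The hub averages at every step, and leaf $k$ joins that average once every $Q_k=\lceil S/(kB)\rceil$ steps. The cost is at most $B$.

To evaluate the drift, run (1) with $\mu=1$ and independent, centered, unit-variance scalar gradients. Let $y_t$ be the hub model and $w_t^k$ the model of leaf $k$. Write $\|\cdot\|_*$ for the root-mean-square norm. Over any finite horizon, let $\eta$ be the largest value of $\|y_t-y_s\|_*$ with $0\le t-s\le Q_1$.

A leaf agrees with the hub immediately after joining, so

$$\|w_t^k-y_t\|_*\le\sqrt{t\bmod Q_k}+\eta.$$

At most $K^2$ joins occur in $Q_1$ steps, because $Q_1\le kQ_k$. Each join moves the hub by at most $1/m$ times the leaf's disagreement. Fresh noise contributes variance at most $1/m$ per step. Hence

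$$\eta\le\sqrt{Q_1/m}+\frac{K^2}m\bigl(\sqrt{Q_1}+\eta\bigr),$$

which gives $\eta\le3\sqrt{Q_1/m}$.

The sum of squared distances from the average is at most the sum of squared distances from $y_t$. Thus

$$2MD\le\sum_k(Q_k-1)+\frac{30KQ_1}{\sqrt m}\le\frac{S^2}B+\frac{15Q_1}K.$$

It follows that $\limsup_{B\to0}2MB\,D^*(B)\le S^2+15S/K$. Comparing with (15) and letting $K\to\infty$ completes the proof. $\blacksquare$

### C. Proof of Theorem 3

For the upper bound, let $q=\lceil M^{1/N}\rceil$ and $P_n=\lceil q\Lambda\rceil q^{n-1}$. Then $P_N\ge M\Lambda\ge p_j$ for all $j$. Give link $j$ the smallest of these periods that is at least $p_j$. This period satisfies $\tilde p_j-1\le qp_j+q\Lambda$. By Remark 1, the cost is at most $B$ and $D\le q\Lambda$.

For the lower bound, take a star with $r^k$ leaves of price $r^{-2k}$ for each $k=0,\dots,K$. This uses at most $2r^K\le M$ devices. Attach the remaining devices by free links. Each class of leaves contributes one to $S$, so $S=K+1$.

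Each point $\ln(\gamma P_n)$ is at distance less than $\frac12\ln r$ from at most one of the points $-k\ln r$. Hence at least $K+1-N$ classes have $\cosh\delta\ge\sqrt r/2$. By (14), $\sqrt{BX}\ge(K+1-N)\sqrt r/2$. Since $2D+1\ge X/M$, this proves (10). $\blacksquare$

### D. Two Auxiliary Lemmas

These lemmas translate row norms into learning errors. The first combines the bias mechanism of [18] with a standard descent argument, and we include its proof for completeness. For $\nu\in\{1,2\}$, define

$$v_{i,t}=\sum_{s=\max(0,t-H)}^{t-1}\|\Phi_{s,t}(i,\cdot)\|^2,\qquad R_\nu=\limsup_{T\to\infty}\Bigl(\frac1{TM}\sum_{t<T}\sum_iv_{i,t}^{\nu/2}\Bigr)^{1/\nu}.$$

By (3), $v_{i,t}\ge H/M$ for $t\ge H$.

**Lemma 1:** *Every protocol has $\mathcal E_\nu\ge(L\mu\sigma R_\nu/12)^2$. If the protocol is $H$-periodic and $W_{H-1}$ averages all devices, then also $\mathcal E_\nu=O((L\mu\sigma R_\nu)^2)$.*

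*Proof:* **Lower Bound:** In one dimension, take $F'(w)=\frac L4(3w+|w|)$ and initial point zero. Let $g_s^j=F'(w_s^j)+\sigma\xi_s^j$, with independent standard Gaussian $\xi_s^j$. The map $w\mapsto w-\mu F'(w)$ has slopes in $[1-L\mu,\,1-L\mu/2]$.

Fix $i$ and $t\ge1$. Move the noise a distance $z>0$ along the unit vector with entries $-\Phi_{s,t}(i,j)/\sqrt{v_{i,t}}$, for $\max(0,t-H)\le s<t$. All matrices are nonnegative, so induction over the steps shows that $w_t^i$ increases by at least

$$(1-L\mu)^H\mu\sigma z\sqrt{v_{i,t}}\ge\tfrac34\mu\sigma z\sqrt{v_{i,t}}.$$

Condition on the orthogonal part of the noise. A standard Gaussian $\xi$ has $\mathbb E|\xi-a|\ge\sqrt{2/\pi}$ for every $a$. Therefore

$$\mathbb E|w_t^i|\ge\tfrac12\mu\sigma\sqrt{v_{i,t}}.\tag{16}$$

Since $|F'(w)|\ge L|w|/2$, this proves the case $\nu=2$.

For $\nu=1$, put $m_t=\frac1M\sum_i\mathbb E|w_t^i|$. This sequence is bounded, because $m_{t+1}\le(1-L\mu/2)m_t+\mu\sigma$. Averaging (1) gives

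$$\mathbb E\bar w_{t+1}-\mathbb E\bar w_t=-\tfrac{L\mu}4\,(3\,\mathbb E\bar w_t+m_t).$$

By telescoping, the time average of $\mathbb E\bar w_t+m_t/3$ tends to zero. Jensen's inequality and (16) now give $\sqrt{\mathcal E_1}\ge\frac L2\cdot\frac13\cdot\frac12\mu\sigma R_1$.

**Upper Bound:** Put $\epsilon=L\mu\sigma R_\nu$. Consider $H$ steps starting at a positive multiple $t_0$ of $H$, when all devices hold one model $\mathbf w$. Let $\mathbf G=\nabla F(\mathbf w)$, $\mathbf e_s^j=\nabla F(\mathbf w_s^j)-\mathbf G$ and $\mathbf z_s^j=\mathbf g_s^j-\nabla F(\mathbf w_s^j)$. Then

$$\mathbf w_t^i=\mathbf w-\mu(t-t_0)\mathbf G-\mu\sum_{s=t_0}^{t-1}\sum_j\Phi_{s,t}(i,j)(\mathbf z_s^j+\mathbf e_s^j).$$

The noise terms are uncorrelated, so their weighted sum has root-mean-square norm at most $\sigma\sqrt{v_{i,t}}$.

Let $\eta$ be the $\nu$-th power mean of $\|\mathbf e_t^i\|_*$ over all devices and $t_0\le t<t_0+H$. Doubly stochastic matrices do not increase $\ell_\nu$ norms. Smoothness and periodicity therefore give $\eta\le\frac14\|\mathbf G\|_*+\epsilon+\frac14\eta$.

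Also, $\sigma/\sqrt{MH}\le\sigma R_\nu/H\le8\epsilon$. For $t_0\le t\le t_0+H$, we can thus write

$$\bar{\mathbf w}_t=\mathbf w-\mu(t-t_0)\mathbf G-\mu H\mathbf r_t,\qquad \|\mathbf r_t\|_*\le\eta+\frac\sigma{\sqrt{MH}}\le\tfrac13\|\mathbf G\|_*+10\epsilon.$$

Since $L\mu H\le1$, smoothness yields

$$\mathbb EF(\bar{\mathbf w}_{t_0+H})-\mathbb EF(\mathbf w)\le\frac{\mu H}2\bigl(\|\mathbf r_{t_0+H}\|_*^2-\|\mathbf G\|_*^2\bigr)\le\frac{\mu H}2\bigl(200\epsilon^2-\tfrac79\|\mathbf G\|_*^2\bigr).$$

By telescoping, the long-run average of $\|\mathbf G\|_*^2$ is $O(\epsilon^2)$. The case $\nu=1$ follows from $\|\nabla F(\bar{\mathbf w}_t)\|\le\frac54\|\mathbf G\|+\frac14\|\mathbf r_t\|$. The case $\nu=2$ follows from $\nabla F(\mathbf w_t^i)=\mathbf G+\mathbf e_t^i$. $\blacksquare$

**Lemma 2:** *For a nested protocol, let $V_i=\sum_{a=1}^H1/|\pi\langle a\rangle[i]|$. Then*

$$\frac1{4M}\sum_i\sqrt{V_i}\le R_1\le\frac1M\sum_i\sqrt{V_i}.$$

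*Proof:* A window of length $a$ contains a multiple of every period $P_n\le a$. Hence $v_{i,t}\le V_i$.

In the long run, at least half of these windows contain no multiple of any period $P_n\ge2a$, because the periods form a divisibility chain. The time average of $v_{i,t}$ is therefore at least

$$\frac12\sum_{a=1}^H\frac1{|\pi\langle2a-1\rangle[i]|}\ge\frac{V_i}4.$$

The lower bound follows from $\sqrt{v_{i,t}}\ge v_{i,t}/\sqrt{V_i}$. $\blacksquare$

### E. Proof of Corollary 1

The hypothesis gives $H\ge2p_{M-1}$. With $h=H$, we have $\sum_iv_{i,t}=Y_t+H$ for $t\ge H$. By (12), every protocol of cost at most $B$ has $R_2^2\ge(\Lambda-1)/2+H/M$.

Conversely, round each $p_j$ up to an element of $\{1,2,4,\dots\}$. The resulting nested protocol has cost at most $B$, and all its periods divide $H$. It satisfies $R_2^2\le D+H/M\le\Lambda+H/M$. Lemma 1 and $H=\Theta(1/(L\mu))$ complete the proof. $\blacksquare$

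### F. Proof of Theorem 4

**Part (i):** Let $\mathcal A=\{1,2,4,\dots\}\cap[H/M,H]$, so that $|\mathcal A|\le\log_2M+1$. By subadditivity, the long-run average of $c(\pi_{t-a,t})/a$ is at most $B$ for every $a$. Markov's inequality gives a time $t\ge H$ at which both

$$\sum_{a\in\mathcal A}\frac{c(\pi_{t-a,t})}a\le3|\mathcal A|B\qquad\text{and}\qquad\frac1M\sum_i\sqrt{v_{i,t}}\le3R_1(\mathcal W).$$

Let $\mathcal W'$ use the partition $\pi_{t-a,t}$ with period $a$ for each $a\in\mathcal A\setminus\{H\}$, and the one-block partition with period $H$. This protocol is nested. Its cost is at most $3|\mathcal A|B+c_{\rm all}/H\le(3\log_2M+4)B$. For $\mathcal W'$,

$$V_i=(\min\mathcal A-1)+\sum_{a\in\mathcal A\setminus\{H\}}\frac a{|\pi_{t-a,t}[i]|}+\frac1M.$$

The first and last terms total at most $3H/M\le3v_{i,t}$. By (3), each lag in $(a/2,a]$ contributes at least $1/|\pi_{t-a,t}[i]|$ to $v_{i,t}$, so the middle term is at most $2v_{i,t}$. Lemma 2 gives $R_1(\mathcal W')\le3\sqrt5\,R_1(\mathcal W)$, and Lemma 1 proves (i).

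**The Network for Part (ii):** Fix $K\ge5$ and $L\mu=4^{-K-1}$, so that $H=4^K$. Start with two terminal sites joined by $H$ parallel links of price one. For $k=1,\dots,K$, replace every link by two parallel paths, each made of two links of half the price. Stage $k$ creates $n_k=H4^k/2$ sites, which form *level $k$*.

Place $m_k=32^{K-k}$ devices at each level-$k$ site and $32^KH$ devices at each terminal. Links within a site are free. The other sites together hold at most $32^KH/14$ devices. Hence the terminals hold more than half of all devices, and $2\cdot128^K\le M\le3\cdot128^K$.

Take $B=2H$, and note that $c_{\rm all}\le2^KH$. The sizes are chosen so that

$$n_k\sqrt{2^km_k}=U:=\tfrac12\,32^{K/2}H\qquad\text{for every }k.$$

**The Rotating Protocol:** Let $b_1,b_2,\dots$ be the binary digits of $t$, least significant first. At step $t$, choose branch $b_k$ in every stage-$k$ replacement. This turns each original link into a path of price one between the terminals.

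All devices on these $H$ paths average together, and every other site averages internally. Every $H$-th step is replaced by a global average. This protocol $\mathcal W$ is $H$-periodic and has cost at most $H+2^K\le B$.

A level-$k$ site lies on the paths for exactly one value of $(b_1,\dots,b_k)$, so it is visited once every $2^k$ steps. Let $i$ be one of its devices. If $[s,t)$ contains neither a visit nor a global average, row $i$ of $\Phi_{s,t}$ is uniform on the site. Otherwise, it is a uniform vector on at least $M/2$ devices multiplied by doubly stochastic matrices, so its squared norm is at most $2/M$.

Thus $v_{i,t}\le2^k/m_k+2H/M$. At the terminals, $v_{i,t}\le2H/M$. Summing square roots gives

$$MR_1(\mathcal W)\le KU+\sqrt{2MH}\le(K+5)U\le2KU.\tag{17}$$

**Nested Protocols:** Fix a nested protocol $\mathcal W'$ and an integer $1\le\beta\le K$. Call a level-$k$ site *served* if one of its devices lies in a block of $\pi\langle\beta2^k\rangle$ with more than $2m_k$ devices. Call a level served if at least half of its sites are served.

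A level-$k$ site is created with two links of price $2^{-k}$. Later stages expand them into two subnetworks, which we call its arms. The interiors of the two arms hold $\sum_{j>k}4^{j-k}m_j\le m_k/7$ devices. The large block of a served site therefore extends beyond these interiors. Connecting it requires crossing an arm, at a price of at least $2^{-k}$.

Arms of different level-$k$ sites share no links. If level $k$ is served, then

$$c(\pi\langle a\rangle)\ge\frac{n_k}2\,2^{-k}=\frac{2^kH}4\qquad\text{for all }a\ge\beta2^k.$$

The interval $[\beta2^k,\beta2^{k+1}]$ then contributes at least $H/(8\beta)$ to (13). If at least $K/2$ levels are served, we obtain

$$B(\mathcal W')\ge\frac{KB}{32\beta}.\tag{18}$$

Otherwise, at least $K/2$ levels are not served. Since $\beta2^k\le H$, every device at an unserved level-$k$ site has $V_i\ge\beta2^k/(2m_k)$. Each unserved level thus contributes at least $U\sqrt{\beta/8}$ to $\sum_i\sqrt{V_i}$. Lemma 2 and (17) give $R_1(\mathcal W')\ge\frac1{16}\sqrt{\beta/8}\,R_1(\mathcal W)$. By Lemma 1, there is an absolute constant $\alpha\in(0,1]$ such that

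$$\mathcal E_1(\mathcal W')\ge\alpha\beta\,\mathcal E_1(\mathcal W).\tag{19}$$

**Final Bound:** Let $x$ be the second factor in (11). If $x\ge\alpha K$, then (11) holds, because $K=\Theta(\log M)$. Otherwise take $\beta=\lfloor x/\alpha\rfloor+1\le K$. Then (19) fails, so (18) holds and $B(\mathcal W')/B\ge\alpha K/(64x)$. This proves (11). $\blacksquare$

### G. Proof of Corollary 2

Build a spanning tree on the devices whose first $M-C_n$ links span the clusters of layer $n$, for every $n$. Give link $j$ the price $c_j$. These prices are nonnegative and nondecreasing.

A partition whose blocks lie within the clusters of layer $h$ has link cost at most $\Gamma(M-C_h)\le\theta_1+\dots+\theta_h$. The link cost of a protocol is therefore at most its latency cost, and (8) carries over.

Algorithm 1 assigns periods by a nondecreasing function of the price. Each of its partitions thus corresponds to a corner or to the right endpoint of $\Gamma$. Such a point belongs to a layer of the given tree, and the two costs agree there. This proves the upper bound. The last formula follows because, under its hypothesis, $\Gamma$ passes through all the points. $\blacksquare$
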